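# How Many Subspaces Does Kernel PCA Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a data space of $N$ points, the PAC-Bayesian analysis of kernel PCA by Haddouche, Guedj and Shawe-Taylor pays for the number of subspaces that the algorithm can return. We ask how many $k$-dimensional subspaces must be fixed in advance so that, for every distribution, one of them has reconstruction error within a factor $1+\varepsilon$ of the optimum. For small $\varepsilon$ and $N\ge (k/\varepsilon^2)^2$, the logarithm of this number is, for the worst kernel and up to universal constants,
$$\min\left\{\frac{k\log N}{\varepsilon^2},\ \frac{k\log N+k^{3/2}\sqrt{\log N}}{\varepsilon}\right\}.$$
In a wide range of parameters this is polynomially smaller than the description lengths given by column subset selection and by coresets. The lower bound holds for the Kullback-Leibler term of arbitrary priors and posteriors. We deduce the exact order of the best PAC-Bayes certificate available with a data-free prior on a large data space.

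## 1 Introduction

Principal component analysis (PCA) replaces a cloud of points by the $k$-dimensional subspace closest to it in mean square. Kernel PCA (KPCA, Schölkopf et al., 1998) does the same after mapping the points into a reproducing kernel Hilbert space. The resulting subspace is judged by its reconstruction error, which is its mean squared distance to a new point.

Shawe-Taylor et al. (2005) showed that, with $m$ observations, this error exceeds its empirical counterpart by a term of order $\sqrt{k/m}$. Finer bounds, which depend on the spectrum, are due to Blanchard et al. (2007), Reiss and Wahl (2020) and Milbradt and Wahl (2020). Haddouche et al. (2020) brought PAC-Bayes theory to the problem. They take a data space of $N$ points, list all the subspaces that KPCA can return, and use the uniform prior on this list. Their complexity term bounds the logarithm of the length of the list, and is about $N\log m$.

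A prior need not charge every possible output. It is enough that it charges, for each sample, some subspace which is almost as good. This raises the question studied here: *how short can the list be made, and could a non-uniform prior do better?* The first half of the question also asks how many bits it takes to store a near-optimal KPCA model.

Numerical linear algebra offers two ways of describing such a subspace. One can select $O(k/\varepsilon)$ points whose span contains it (Deshpande and Vempala, 2006; Boutsidis et al., 2014), and then give $O(k^2/\varepsilon)$ coordinates. Or one can give $O(k/\varepsilon^2)$ weighted points and run PCA on them (Cohen et al., 2015). Bit counts have been studied for related tasks, such as distributed PCA and column selection (Boutsidis et al., 2016) and the storage of sketches that preserve the cost of every projection (Wang et al., 2026). We know of no earlier work on the size of the shortest list.

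**Our contributions.** We determine the logarithm of this size up to universal constants when $N\ge(k/\varepsilon^2)^2$, and up to one logarithmic factor as soon as $N$ exceeds a constant multiple of $k$. Ignoring logarithms, the answer is
$$\min\{N,\ k/\varepsilon^2,\ k^{3/2}/\varepsilon\}.$$
The upper bound holds for every kernel, in relative error, with no eigengap or conditioning assumption. The lower bound holds even for additive error and randomised predictors. Together they show that the best PAC-Bayes certificate on a large data space converges like $m^{-1/3}$, for fixed $k$ and up to factors of $\log N$, although KPCA itself generalises like $m^{-1/2}$.

**Outline.** Section 2 fixes notation and recalls earlier results. Section 3 states and discusses the main results, which are proved in Section 4.

## 2 Notation and background

The data space $\mathcal Z$ has $N\ge2$ elements, and $\kappa$ is a positive semidefinite kernel on $\mathcal Z$ with feature map $\psi$. The space $\mathcal H=\operatorname{span}\psi(\mathcal Z)$ has dimension $n\le N$. We write $\mathcal S_k$ for the set of its subspaces of dimension at most $k$, $P_V$ for the orthogonal projector on $V$, and $P^\perp=I-P$.

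The eigenvalues of a symmetric operator $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. We set $\lambda^{\le k}(A)=\sum_{j\le k}\lambda_j(A)$ and $\lambda^{>k}(A)=\sum_{j>k}\lambda_j(A)$. Indices beyond the dimension are omitted from such sums. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the semidefinite order. The letters $c,K$ denote positive universal constants which may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants.

**On kernel PCA.** For nonnegative weights $w=(w_z)_{z\in\mathcal Z}$, and in particular for a distribution, put
$$\mathcal C_w=\sum_z w_z\,\psi(z)\psi(z)^\top,\qquad L_w(V)=\sum_z w_z\|P_V^\perp\psi(z)\|^2=\operatorname{tr}(\mathcal C_wP_V^\perp).$$
The minimum of $L_w$ over $\mathcal S_k$ is $\lambda^{>k}(\mathcal C_w)$. Given a sample $S\sim\mu^m$ with empirical distribution $\hat\mu$, KPCA returns the span $\hat V_k(S)$ of $k$ leading eigenvectors of $\mathcal C_{\hat\mu}$. Its empirical error is $\hat R_k=\lambda^{>k}(\mathcal C_{\hat\mu})$.

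**Definition 2.1.** A finite set $\mathcal G\subset\mathcal S_k$ is an *$\varepsilon$-codebook* if every distribution $\nu$ on $\mathcal Z$ satisfies
$$\min_{V\in\mathcal G}L_\nu(V)\le(1+\varepsilon)\,\lambda^{>k}(\mathcal C_\nu).$$
We write $H_\kappa(k,\varepsilon)$ for the least value of $\log|\mathcal G|$.

This is an analogue for subspaces of the representations of concept classes used in private learning (Beimel et al., 2013).

**Previous results.** For distributions $\pi^0$ (the prior) and $\pi$ (the posterior) on $\mathcal S_k$, write $L_\nu(\pi)=\mathbb E_{V\sim\pi}L_\nu(V)$ and
$$\operatorname{Cert}(\pi)=L_{\hat\mu}(\pi)+\sqrt{2L_{\hat\mu}(\pi)\,\xi}+2\xi,\qquad \xi=\frac{\operatorname{KL}(\pi\|\pi^0)+\log(2\sqrt m/\delta)}{m}.$$

**Theorem 2.2** (PAC-Bayes bound, as stated by Tolstikhin and Seldin, 2013). *Assume $\kappa(z,z)\le1$ for all $z$, and fix $\pi^0$. With probability at least $1-\delta$, every $\pi$ satisfies $L_\mu(\pi)\le\operatorname{Cert}(\pi)$.*

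Haddouche et al. (2020) apply this theorem with $\pi$ the Dirac mass at $\hat V_k(S)$ and $\pi^0$ uniform on $\mathcal F_k=\{\hat V_k(S):S\in\mathcal Z^m\}$. Counting histograms, they obtain
$$|\mathcal F_k|\le\alpha(m)=\binom{N+m-1}{N-1},\qquad \log\alpha(m)\sim(N-1)\log m\quad(m\to\infty).\tag{2.1}$$

## 3 Main results

Our bounds are expressed through the function
$$\Phi(k,\varepsilon,b)=\min\left\{\frac{kb}{\varepsilon^2},\ \frac{kb+k^{3/2}\sqrt b}{\varepsilon}\right\},$$
where $b$ plays the role of the number of bits in one data point.

### 3.1 Few subspaces suffice for near-optimal reconstruction

We first observe that (2.1) cannot be improved by a more careful count.

**Proposition 3.1.** *If $\kappa$ is positive definite and takes positive values, as the Gaussian kernel does, then $\hat V_1(S)$ determines $\hat\mu$. Hence $|\mathcal F_1|=\alpha(m)$.*

Allowing a factor $1+\varepsilon$ makes the dependence on $N$ logarithmic and removes the dependence on $m$.

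**Theorem 3.2.** *For every kernel on $N$ points, every $k\ge1$ and every $0<\varepsilon\le1/2$,*
$$H_\kappa(k,\varepsilon)\lesssim\min\{Nb,\ \Phi(k,\varepsilon,b)\},\qquad b=\log(N/\varepsilon).$$

The exponent $3/2$ comes from a trade-off between the number of points kept and the number of principal components computed from them.

**Proposition 3.3.** *Let $k\le d\le s$ be integers and let $\nu$ be a distribution. There are weights $u\ge0$ supported on at most $Ks$ points, and $V\in\mathcal S_k$ contained in the span of at most $3d$ leading eigenvectors of $\mathcal C_u$, such that*
$$L_\nu(V)\le\Big(1+\frac{Kk}{\sqrt{ds}}\Big)\lambda^{>k}(\mathcal C_\nu).$$

This subspace is described by $O(s)$ weighted points and $O(kd)$ coordinates. When $\varepsilon\le k^{-1/2}$, minimising $s+kd$ subject to $ds=k^2/\varepsilon^2$ gives $d=\sqrt k/\varepsilon$ and $s=k^{3/2}/\varepsilon$.

**Remark.** Two further steps separate Proposition 3.3 from Theorem 3.2. The coordinates must be encoded with $O(kd)$ bits in total, with no logarithmic factor (Lemma 4.1). The weights must be discretised although, in relative error, they range over arbitrarily many scales (Lemma 4.2). Theorem 3.2 is an existence result, and we make no claim about the time needed to build the codebook.

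**Comparison with column selection and coresets.** The choice $d=s$ in Proposition 3.3 recovers the $O(k/\varepsilon)$ points of Boutsidis et al. (2014). The choice $d=k$ corresponds to the $O(k/\varepsilon^2)$ weighted points of Cohen et al. (2015, Theorem 15). The better of these two descriptions has about $\min\{k^2/\varepsilon,k/\varepsilon^2\}$ real parameters. For $\varepsilon\le k^{-1/2}$ we gain a factor $\min\{\sqrt k,1/(\varepsilon\sqrt k)\}$. At $\varepsilon=1/k$, for instance, both earlier descriptions use about $k^3$ real numbers, whereas $k^{5/2}$ bits suffice up to a logarithm.

### 3.2 No prior beats the uniform prior on an optimal codebook

**Theorem 3.4.** *There are universal constants $\varepsilon_0,K_*>0$ with the following property. Let $k\ge1$, $0<\varepsilon\le\varepsilon_0$ and $N\ge K_*k$, and set*
$$h=\begin{cases}\Phi(k,\varepsilon,\log N)&\text{if }N\ge(k/\varepsilon^2)^2,\\ \min\{N,\ k/\varepsilon^2,\ k^{3/2}/\varepsilon\}&\text{otherwise.}\end{cases}$$
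*There is a translation-invariant kernel on $N$ points, with $\kappa(z,z)=1$, such that every prior $\pi^0$ admits a distribution $\mu$ with $\lambda^{>k}(\mathcal C_\mu)\ge1/4$ for which*
$$L_\mu(\pi)\le\lambda^{>k}(\mathcal C_\mu)+\varepsilon\quad\Longrightarrow\quad\operatorname{KL}(\pi\|\pi^0)\gtrsim h.$$

For this kernel $\lambda^{>k}(\mathcal C_\mu)\le1$, so relative error $\varepsilon$ implies additive error $\varepsilon$. Taking $\pi^0$ uniform on a codebook and $\pi$ a Dirac mass gives $H_\kappa(k,\varepsilon)\gtrsim h$. With Theorem 3.2, this answers our question.

**Corollary 3.5.** *For $\varepsilon$ below a universal constant and $N\ge(k/\varepsilon^2)^2$,*
$$\sup_\kappa H_\kappa(k,\varepsilon)\asymp\begin{cases}k\log N/\varepsilon&\text{if }k\le\log N,\\ k^{3/2}\sqrt{\log N}/\varepsilon&\text{if }\log N\le k\le\varepsilon^{-2}\log N,\\ k\log N/\varepsilon^2&\text{if }k\ge\varepsilon^{-2}\log N.\end{cases}$$

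For $K_*k\le N<(k/\varepsilon^2)^2$, the two theorems differ by a factor $O(\log(N/\varepsilon))$, which we do not remove.

**Comparison with Haddouche et al. (2020).** In the worst case and up to logarithms, a complexity term linear in $N$, as in (2.1), is necessary exactly when $N\lesssim\min\{k/\varepsilon^2,k^{3/2}/\varepsilon\}$. Beyond this point the rank takes over from the size of the data space.

To state the resulting bound, assume $\kappa(z,z)\le1$ and let $\tilde V$ minimise $L_{\hat\mu}$ over an optimal $\varepsilon$-codebook, with $\varepsilon\le 1/2$. Theorem 2.2 gives, with probability at least $1-\delta$,
$$L_\mu(\tilde V)\le(1+\varepsilon)\hat R_k+\sqrt{3\hat R_k\,\xi}+2\xi,\qquad\xi=\frac{H_\kappa(k,\varepsilon)+\log(2\sqrt m/\delta)}m.$$
For constant $\varepsilon$, this replaces $N\log m$ by $k\log N$ and keeps the fast rate when $\hat R_k$ is small. Note that the certified subspace is $\tilde V$ rather than $\hat V_k(S)$.

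### 3.3 On large data spaces, the best certificate has a cube-root rate

**Theorem 3.6.** *Let $m\ge Kk$ for a large enough universal $K$, let $N\ge m^2$ and $1/m\le\delta<1$. Put $b=\log N$ and*
$$\gamma=\min\left\{1,\ \Big(\frac{kb}m\Big)^{1/4},\ \Big(\frac{kb+k^{3/2}\sqrt b}{m}\Big)^{1/3}\right\}.$$

1. *For every kernel with $\kappa(z,z)\le1$, there is a prior such that $\inf_\pi\operatorname{Cert}(\pi)-\hat R_k\lesssim\gamma$ for every sample.*
2. *There is a kernel with $\kappa(z,z)=1$ such that every prior admits a distribution $\mu$ under which $\inf_\pi\operatorname{Cert}(\pi)-\hat R_k\gtrsim\gamma$ with probability at least $3/4$.*

**Comparison with Shawe-Taylor et al. (2005).** Their Rademacher term has order $\sqrt{k/m}$, whereas $\gamma\ge(k/m)^{1/3}$. Replacing it by a Kullback-Leibler divergence therefore has a polynomial cost in the worst case, whatever the prior and posterior. Livni and Moran (2020) proved a limitation of the same kind for threshold classifiers. Here the loss is determined up to constants. The prior may depend on $\kappa$, $k$ and $m$. Priors that depend on $\mu$ or on part of the sample are not covered by part 2.

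## 4 Proofs

If $n\le k$, then $V=\mathcal H$ has zero error and the upper bounds are trivial. We assume $k<n$ when proving them.

### 4.1 Elements from matrix theory and probability

We use four published results.

**(F1)** (Cohen et al., 2016, Section 4, extending Batson et al., 2012.) Suppose $\sum_z y_zy_z^\top\preceq I$ has trace at most $D$, where $D\ge1$, and let $0<\eta<1/2$. There are $t_z\ge0$, at most $KD/\eta^2$ of them nonzero, with $\|\sum_z(t_z-1)y_zy_z^\top\|\le\eta$.

**(F2)** (Candès and Plan, 2011, Lemma 3.1.) The $r\times r$ matrices of rank at most $p$ and Frobenius norm $1$ have a $t$-net of size at most $(9/t)^{(2r+1)p}$. By adding a grid for the norm, we get the following for $0<t\le1/2$: the matrices of rank at most $2k$ and Frobenius norm at most $\varrho$ split into at most $t^{-Kkr}$ classes of diameter at most $t\varrho$.

**(F3)** (Talagrand, 1996.) A convex $1$-Lipschitz function $F$ of independent random signs satisfies $\mathbb P(|F-\operatorname{Med}F|\ge t)\le4e^{-t^2/16}$.

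**(F4)** (Vershynin, 2018, Theorem 4.6.1.) If $g_1,\dots,g_q$ are independent and uniform on $\{\pm1\}^d$, then $\|\sum_i(g_ig_i^\top-I)\|\lesssim\sqrt q(\sqrt d+t)+(\sqrt d+t)^2$ with probability at least $1-2e^{-t^2}$.

For a symmetric $A$, let $P_A$ be the projector on a fixed choice of $k$ leading eigenvectors. The *excess error* of a rank-$k$ projector $Q$ is
$$\mathcal E_A(Q)=\operatorname{tr}\big(A(P_A-Q)\big).$$
It does not change when a multiple of $I$ is added to $A$. For $\dim V=k$ we have $\mathcal E_{\mathcal C_w}(P_V)=L_w(V)-\lambda^{>k}(\mathcal C_w)$.

With $P=P_A$ and $Y=Q-P$, expanding $Y^2$ gives
$$PYP=-PY^2P,\qquad P^\perp YP^\perp=P^\perp Y^2P^\perp=P^\perp QP^\perp.\tag{4.1}$$
Since $\operatorname{tr}Y=0$ and $A$ commutes with $P$, it follows that
$$\mathcal E_A(Q)=-\operatorname{tr}\big((A-\tau)Y\big)=\operatorname{tr}\big(|A-\tau|\,Y^2\big)\qquad\text{for }\tau\in[\lambda_{k+1}(A),\lambda_k(A)].\tag{4.2}$$
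This is the decomposition of the excess error used by Reiss and Wahl (2020).

### 4.2 Principal subspaces of spectrally close operators

Write $C\approx_\eta A$ if $(1-\eta)A\preceq C\preceq(1+\eta)A$.

**Lemma 4.1.** *Let $A\succ0$, $0<\eta\le1/4$ and $\sigma=\sum_{j=k+1}^{2k}\lambda_j(A)$.*

*(i) Every $C\approx_\eta A$ satisfies $\mathcal E_C(P_A)\le5\eta\sigma$.*

*Suppose moreover that $\lambda_k(A)\ge2\theta>0$, and that the spectral projector $\Pi$ of $A$ for the interval $(\theta,\infty)$ has rank at most $r$.*

*(ii) Every $C\approx_\eta A$ satisfies $\operatorname{tr}(\Pi^\perp P_CCP_C)\le12\eta^2k\theta$.*

*(iii) For $0<t\le1/2$, there is a set of at most $t^{-Kkr}$ rank-$k$ projectors which contains, for every $C\approx_\eta A$, some $Q'$ with $\mathcal E_C(Q')\lesssim t^2\eta\sigma+\eta^2k\theta$.*

Part (i) is a version of the known fact that spectral approximations preserve projection costs (Cohen et al., 2015, 2017). We prove it because part (iii) uses the intermediate estimates.

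*Proof.* Put $P=P_A$, $Q=P_C$, $Y=Q-P$, $\tau=\lambda_k(A)$ and
$$M=|A-\tau|+\eta A.$$
Write $\Delta=C-A=A^{1/2}EA^{1/2}$, where $\|E\|\le\eta$.

*Step 1: size of $Y$.* Let $e=\mathcal E_A(Q)$, $e'=\mathcal E_C(P)$ and $y=\operatorname{tr}(AY^2)$. By (4.1) and Ky Fan's maximum principle,
$$y=e+2\operatorname{tr}(AP^\perp QP^\perp)\le e+2\sigma.$$
We also have $e+e'=\operatorname{tr}(\Delta Y)\le\eta\|A^{1/2}YA^{1/2}\|_1$.

Split $A^{1/2}YA^{1/2}$ into blocks along $P$ and $P^\perp$. By (4.1), the diagonal blocks are semidefinite and their trace norms add up to $y$. The operator $Z=A^{1/2}PYP^\perp$ has rank at most $k$, and $\|Z\|_F^2\le y$. If $P'$ is the projector on its row space, each off-diagonal block has trace norm
$$\|ZP'P^\perp A^{1/2}\|_1\le\|Z\|_F\,\|P'P^\perp A^{1/2}\|_F\le\sqrt{y\sigma}.$$
Therefore $e+e'\le\eta(2y+\sigma)\le\eta(2e+5\sigma)$, and so $e/2+e'\le5\eta\sigma$. This proves (i). It also gives $e\le10\eta\sigma$ and $y\le5\sigma$. By (4.2),
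$$\|M^{1/2}Y\|_F^2=e+\eta y\le15\eta\sigma.\tag{4.3}$$

*Step 2: one norm controls the excess error for every $C$.* Let $\tau'=\lambda_k(C)$ and $X=|C-\tau'|$. We show that $X\preceq4M$, by the argument behind the monotonicity of the matrix geometric mean (Ando, 1979). Since $X$ commutes with $C$,
$$XA^{-1}X\preceq(1+\eta)XC^{-1}X=(1+\eta)(C-\tau')C^{-1}(C-\tau')\preceq2(C-\tau')A^{-1}(C-\tau').$$
Now $C-\tau'=(A-\tau')+\Delta$ and $\Delta A^{-1}\Delta\preceq\eta^2A$, so the right side is at most $4[(A-\tau')^2A^{-1}+\eta^2A]$. Conjugating by $A^{-1/2}$ gives
$$(A^{-1/2}XA^{-1/2})^2\preceq4\big[(A-\tau')^2A^{-2}+\eta^2I\big].$$
The square root is operator monotone, so $X\preceq2(|A-\tau'|+\eta A)$. Finally $|\tau-\tau'|\le\eta\tau$ and $\eta\tau I\preceq\eta(|A-\tau|+A)\preceq M$. Hence $X\preceq4M$, and (4.2) applied to $C$ yields
$$\mathcal E_C(Q')\le4\|M^{1/2}(Q'-Q)\|_F^2\qquad\text{for every rank-}k\text{ projector }Q'.\tag{4.4}$$

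*Step 3: the part outside $\Pi$.* Let $v$ be one of the $k$ leading unit eigenvectors of $C$. Its eigenvalue satisfies $\lambda\ge\frac34\tau\ge\frac32\theta$. From $(\lambda-A)v=\Delta v$ we get
$$\frac\lambda3\|\Pi^\perp v\|\le(\lambda-\theta)\|\Pi^\perp v\|\le\|\Pi^\perp\Delta v\|\le\eta\sqrt\theta\,\|A^{1/2}v\|\le\eta\sqrt{4\theta\lambda/3}.$$
Thus $\lambda\|\Pi^\perp v\|^2\le12\eta^2\theta$. Summing over $v$ proves (ii).

The operator $M$ commutes with $\Pi$, and $M\Pi^\perp\preceq\tau\Pi^\perp$. Moreover $\tau Q\preceq\frac43QCQ$ and $QMQ\preceq Q(2A+\tau)Q\preceq4QCQ$. Since $Q-\Pi Q\Pi=\Pi^\perp Q+\Pi Q\Pi^\perp$, part (ii) gives
$$\|M^{1/2}(Q-\Pi Q\Pi)\|_F^2\le\tau\operatorname{tr}(\Pi^\perp Q)+\operatorname{tr}(\Pi^\perp QMQ)\le64\eta^2k\theta.\tag{4.5}$$

*Step 4: covering.* The range of $P$ lies in that of $\Pi$. Hence
$$X_C:=M^{1/2}(\Pi P_C\Pi-P)=\Pi M^{1/2}Y\Pi.$$
This operator acts on a fixed space of dimension at most $r$ and has rank at most $2k$. By (4.3), $\|X_C\|_F\le\sqrt{15\eta\sigma}$.

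Use (F2) to split the operators $C\approx_\eta A$ into at most $t^{-Kkr}$ classes according to $X_C$. Pick a representative $C'$ in each nonempty class and keep $P_{C'}$. If $C$ and $C'$ are in the same class, (4.5) gives
$$\|M^{1/2}(P_{C'}-P_C)\|_F\le t\sqrt{15\eta\sigma}+16\eta\sqrt{k\theta}.$$
Now (4.4) proves (iii). ∎

**Applying the lemma.** Let $\lambda^{>k}(\mathcal C_w)\le2$, $D\ge k$ and $0<\eta\le1/4$. As in ridge leverage score sampling (Cohen et al., 2017), we regularise and set $C=\mathcal C_w+I/D$. The vectors $y_z=\sqrt{w_z}\,C^{-1/2}\psi(z)$ satisfy $\sum_z y_zy_z^\top\preceq I$, and this sum has trace at most $k+2D\le3D$. By (F1) there are weights $u\ge0$ with
$$|\operatorname{supp}u|\le KD/\eta^2,\qquad-\tfrac\eta4C\preceq\mathcal C_u-\mathcal C_w\preceq\tfrac\eta4C.\tag{4.6}$$
Any $A$ with $-\frac\eta2C\preceq A-C\preceq\frac\eta2C$ is positive definite and satisfies $C\approx_\eta A$. For such an $A$,
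$$\lambda_k(\mathcal C_w)\ge8/D\quad\Longrightarrow\quad\text{(ii) and (iii) apply with }\theta=3/D,\ r=3D.\tag{4.7}$$
Indeed, $\lambda_k(A)\ge\frac45\cdot\frac9D>2\theta$. Also $\lambda_j(A)>3/D$ forces $\lambda_j(\mathcal C_w)>1/D$, which holds for at most $k+2D$ indices.

*Proof of Proposition 3.3.* If $\lambda^{>k}(\mathcal C_\nu)=0$, keep at most $k$ points whose features span the range of $\mathcal C_\nu$. Otherwise rescale $\nu$ to weights $w$ with $\lambda^{>k}(\mathcal C_w)=1$. Apply (4.6) with $D=d$ and $\eta=\frac14\sqrt{d/s}$, and set $A=\mathcal C_u+I/d$.

If $\lambda_k(\mathcal C_w)<8/d$, then $\sigma\lesssim k/d$. By (i), the range of $P_A$ has excess error $\lesssim\eta k/d$.

Otherwise (4.7) applies. Let $V$ be the range of $\Pi P_C$. By (ii),
$$L_w(V)\le\|(I-\Pi P_C)\,\mathcal C_w^{1/2}\|_F^2=1+\operatorname{tr}(\Pi^\perp P_C\mathcal C_wP_C)\le1+36\eta^2k/d.$$
In both cases the excess error is $\lesssim k/\sqrt{ds}$. ∎

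### 4.3 Counting preliminaries

*Proof of Proposition 3.1.* On the support of $\hat\mu$, the matrix $\big(\sqrt{\hat\mu(z)\hat\mu(z')}\,\kappa(z,z')\big)$ has positive entries. By the Perron-Frobenius theorem, the top eigenvalue $\lambda$ of $\mathcal C_{\hat\mu}$ is simple, and $\hat V_1(S)$ is spanned by some $v=\sum_za_z\psi(z)$ with $a\ge0$ and $a\ne0$. In particular $\langle v,\psi(z)\rangle>0$ for every $z$.

The features are linearly independent, so $v$ determines $a$, and $\mathcal C_{\hat\mu}v=\lambda v$ gives $\hat\mu(z)=\lambda a_z/\langle v,\psi(z)\rangle$. Since $\hat\mu$ has total mass one, the line spanned by $v$ determines it. There are exactly $\alpha(m)$ empirical distributions. ∎

The next lemma deals with the scales of the weights. It raises them, at almost no cost in optimal error, until their scale can be read from $O(k\log(N/\varepsilon))$ bits.

**Lemma 4.2.** *Let $0<\varepsilon\le1/2$, and let $\mathcal W$ be a finite set of positive weight vectors with $\lambda^{>k}(\mathcal C_w)=1$. There is a set $\mathcal B$ of at most $(N/\varepsilon)^{Kk}$ positive definite operators such that each $w\in\mathcal W$ admits weights $w'\ge w$ and $B\in\mathcal B$ with*
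$$\lambda^{>k}(\mathcal C_{w'})\le1+\varepsilon,\qquad B\preceq\mathcal C_{w'}+I\preceq8N^4B.$$

*Proof.* Let $\Omega$ bound all coordinates of all elements of $\mathcal W$, and let $\Lambda=4N^2$. On the index set $J=\mathcal Z\sqcup[n]$, put $v_z=\psi(z)$ for $z\in\mathcal Z$ and $v_i=\sqrt\Lambda\,e_i$ for $i\in[n]$, where $(e_i)$ is an orthonormal basis of $\mathcal H$. Extend every weight vector by $w_i=1$ on $[n]$. Then
$$G(w):=\sum_{j\in J}w_jv_jv_j^\top=\mathcal C_w+\Lambda I.$$

*Step 1: a basis of maximal volume.* This is a classical device (see Goreinov and Tyrtyshnikov, 2001). Fix $w\in\mathcal W$. Choose $T\subset J$ of size $n$ so that the matrix $U$ with columns $(\sqrt{w_t}\,v_t)_{t\in T}$ maximises $|\det U|$. Write $v_j=\sum_{t\in T}a_{jt}v_t$. For positive weights $x$, let $R(x)$ be the $J\times T$ matrix
$$R(x)_{jt}=a_{jt}\sqrt{x_j/x_t}.$$
By Cramer's rule $|R(w)_{jt}|\le1$. Hence
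$$\Lambda I\preceq G(w)=UR(w)^\top R(w)U^\top\preceq2N^2\,UU^\top.\tag{4.8}$$
So $U^\top U\succeq2I$. The principal submatrix indexed by $T\cap\mathcal Z$ then shows that $\mathcal C_w$ has at least $|T\cap\mathcal Z|$ eigenvalues of size $2$ or more. As $\lambda_{k+1}(\mathcal C_w)\le1$, we obtain $|T\cap\mathcal Z|=|[n]\setminus T|\le k$. There are therefore at most $(N+1)^{2k}$ possible sets $T$.

*Step 2: raising the weights.* Let $\rho=1/\lceil(24N^4/\varepsilon)^2\rceil$. For each pair $(j,t)$, choose a closed interval $I_{jt}\subset[0,1]$ of length $\rho$, with endpoints in $\rho\mathbb Z$, that contains $R(w)_{jt}^2$. Let $w'$ maximise $\sum_zw'_z$ on the nonempty compact set defined by
$$w_z\le w'_z\le\Omega\quad(z\in\mathcal Z),\qquad R(w')_{jt}^2\in I_{jt}\quad(j\in J,\ t\in T).$$
Set $B=\Lambda^{-1}\sum_{t\in T}w'_tv_tv_t^\top$. As in (4.8), $\Lambda B\preceq G(w')\preceq2N^2\Lambda B$. Together with $G(w')/\Lambda\preceq\mathcal C_{w'}+I\preceq G(w')$, this gives $B\preceq\mathcal C_{w'}+I\preceq8N^4B$.

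*Step 3: the optimal error barely moves.* The matrix $R(x)$ has the same column space as the matrix with rows $\sqrt{x_j}\,v_j^\top$. So the projector $\mathsf P(x)$ on this space has $\Lambda G(x)^{-1}$ as its $[n]\times[n]$ block.

Corresponding entries of $R(w)$ and $R(w')$ have the same sign, and their squares differ by at most $\rho$. Thus $\|R(w)-R(w')\|\le N\sqrt{2\rho}$. Both matrices contain the identity as a submatrix, so their pseudo-inverses have norm at most $1$. The identity
$$\mathsf P(w')^\perp\mathsf P(w)=\mathsf P(w')^\perp\big(R(w)-R(w')\big)R(w)^+$$
and its symmetric version give $\|\mathsf P(w)-\mathsf P(w')\|\le3N\sqrt\rho\le\varepsilon/(2\Lambda N)$.

Let $\phi(\lambda)=\lambda/(\lambda+\Lambda)$, so that $\Lambda G(x)^{-1}=I-\phi(\mathcal C_x)$. By Weyl's inequality,
$$\phi(\lambda_j(\mathcal C_{w'}))\le\phi(\lambda_j(\mathcal C_w))+\frac{\varepsilon}{2\Lambda N}.$$
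The function $\phi$ is increasing, with $\phi'\ge1/(2\Lambda)$ on $[0,2]$. For $j>k$ we have $\lambda_j(\mathcal C_w)\le1$, and therefore $\lambda_j(\mathcal C_{w'})\le\lambda_j(\mathcal C_w)+\varepsilon/N$. Summing gives $\lambda^{>k}(\mathcal C_{w'})\le1+\varepsilon$.

*Step 4: counting the operators $B$.* Join $j\in J\setminus T$ to $t\in T$ by an edge if $R(w')_{jt}^2$ is a nonzero multiple of $\rho$. Call $j$ *pinned* if $j\in[n]$ or $w'_j=\Omega$. Every connected component contains a pinned vertex. If one did not, we could multiply its weights by a factor slightly larger than $1$. The only values $R(w')_{jt}^2$ to change would be interior to their intervals, and this would contradict maximality.

Order the elements of $T\cap\mathcal Z$ by their graph distance to the pinned set. Every edge has an end in $T$. So each of these elements is either pinned, or joined by a path of length at most two to a pinned vertex or to an earlier element.

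Given $T$, the value of $R(w')_{jt}^2$ on an edge determines $w'_j/w'_t$. Each weight $w'_t$ is thus determined by the earlier ones, at most two vertices, and at most two multiples of $\rho$ in $(0,1]$. This leaves at most $(N/\rho)^{Kk}$ possibilities for $(T,(w'_t)_{t\in T})$, and hence for $B$. Since $1/\rho$ is polynomial in $N/\varepsilon$, the lemma follows. ∎

### 4.4 Proof of Theorem 3.2

Fix $d\in\{k,2k,4k,\dots\}$ with $d\le k/\varepsilon$, and let $s=k^2/(d\varepsilon^2)$, so that $s\ge d$. We construct a $(K\varepsilon)$-codebook $\mathcal G$ with
$$\log|\mathcal G|\lesssim b\min\{N,s\}+kd\,\mathbf 1_{d>k}.\tag{4.9}$$

*Reduction to finitely many distributions.* It suffices to serve an arbitrary finite set of fully supported distributions with a number $g$ of subspaces that obeys (4.9) and does not depend on the set. Indeed, the $g$-tuples of $k$-dimensional subspaces that serve a given $\nu$ form a closed subset of a compact space. By the finite intersection property, one tuple serves all fully supported $\nu$. By continuity, it serves every $\nu$.

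Rescale the given distributions so that $\lambda^{>k}(\mathcal C_w)=1$, and apply Lemma 4.2. It is enough to find, for each $w$, a subspace with $\mathcal E_{\mathcal C_{w'}}(P_V)\lesssim\varepsilon$, because then $L_w(V)\le L_{w'}(V)\le1+K\varepsilon$.

*Choice of the scale.* Let $D$ be the least element of $\{k,2k,4k,\dots,d\}$ such that $D=d$ or $\lambda_k(\mathcal C_{w'})\ge8/D$. Then either $D=k$ or $\lambda_k(\mathcal C_{w'})<16/D$. In both cases
$$\sum_{j=k+1}^{2k}\lambda_j(\mathcal C_{w'})\le16k/D.\tag{4.10}$$
Set $\eta=\varepsilon\sqrt{Dd}/(4k)$, which lies in $[\varepsilon/4,1/4]$, and $C=\mathcal C_{w'}+I/D$. Since $D/\eta^2=16s$, (4.6) applied to $w'$ gives weights $u$ supported on at most $\min\{N,Ks\}$ points.

*Rounding the weights.* We have $B/D\preceq C\preceq8N^4B$. Discard the points with $\psi(z)=0$ and put $\beta_z=\psi(z)^\top B^{-1}\psi(z)$, so that $\psi(z)\psi(z)^\top\preceq\beta_zB$. From $\mathcal C_u\preceq2C$ we get $u_z\beta_z\le16N^4$.

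Round each $u_z\beta_z$ down to a multiple of $\eta/(4ND)$, and call the new weights $\tilde u$. Then
$$0\preceq\mathcal C_u-\mathcal C_{\tilde u}\preceq\frac{\eta}{4D}B\preceq\frac\eta4C.$$
So $A=\mathcal C_{\tilde u}+I/D$ satisfies $C\approx_\eta A$, and (4.10) gives $\sigma\lesssim k/D$ in Lemma 4.1.

The pair $(D,A)$ is determined by $D$, by $B$, by the support of $\tilde u$, and by one integer of size at most $(N/\varepsilon)^K$ for each support point. Since $k\le\min\{N,s\}$, there are at most $\exp(Kb\min\{N,s\})$ such pairs.

*The subspaces attached to a pair.* If $D=d$, we put the range of $P_A$ in the codebook. By Lemma 4.1(i), its excess error is $\lesssim\eta k/d=\varepsilon/4$.

If $D<d$, then (4.7) applies. We put in the codebook the subspaces given by Lemma 4.1(iii) with $t=D/d$. Their number is at most $\exp(KkD\log(d/D))\le\exp(Kkd)$. One of them has excess error
$$\lesssim\frac{t^2\eta k}D+\frac{\eta^2k}D\lesssim\varepsilon\Big(\frac Dd\Big)^{3/2}+\frac{\varepsilon^2d}k\lesssim\varepsilon.$$
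This second case cannot occur when $d=k$, so (4.9) is proved.

*Optimisation.* Taking $d=k$ in (4.9) gives $b\min\{N,k/\varepsilon^2\}$. Now let $d^*=\min\{k,\sqrt{kb}\}/\varepsilon$. If $d^*\ge k$, an admissible $d\in(d^*/2,d^*]$ gives $(kb+k^{3/2}\sqrt b)/\varepsilon$. If $d^*<k$, then $kb/\varepsilon^2<k^{3/2}\sqrt b/\varepsilon$, and the first bound suffices. Replacing $\varepsilon$ by $\varepsilon/K$ changes only the constants. ∎

### 4.5 Proof of Theorem 3.4

Call $V$ *good* for $\nu$ if $L_\nu(V)\le\lambda^{>k}(\mathcal C_\nu)+2\varepsilon$. Call a kernel *$(\varepsilon,h)$-hard* if there is a finite family of distributions, each with $\lambda^{>k}(\mathcal C_\nu)\ge1/4$, such that every $V\in\mathcal S_k$ is good for at most a fraction $e^{-h}$ of them. Hardness is preserved when $\varepsilon$ decreases.

For such a kernel and any prior, averaging over the family yields a member $\mu$ whose set of good subspaces has prior mass at most $e^{-h}$. If $L_\mu(\pi)\le\lambda^{>k}(\mathcal C_\mu)+\varepsilon$, Markov's inequality gives this set posterior mass at least $1/2$. By the data processing inequality,
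$$\operatorname{KL}(\pi\|\pi^0)\ge h/2-\log2.\tag{4.11}$$

We give two hard kernels, both translation invariant with unit diagonal. Enlarging a subspace can only reduce its error, so we may consider subspaces of dimension exactly $k$ in a Euclidean space containing the features.

The first kernel is the standard hard instance for column selection (Deshpande and Vempala, 2006; Boutsidis et al., 2014). Boutsidis et al. (2016) also used it for communication lower bounds.

**Lemma 4.3.** *If $\varepsilon\le1/128$ and $N\ge(k/\varepsilon^2)^2$, there is an $(\varepsilon,h)$-hard kernel on $N$ points with $h\gtrsim k\log N/\varepsilon$.*

*Proof.* Let $p=\lfloor1/(64\varepsilon)\rfloor\ge2$ and $\ell=\lfloor N/k\rfloor$, so that $\ell/(4p)\ge\sqrt N$. On the plane, consider the kernel
$$\kappa\big((i,j),(i',j')\big)=\tfrac12\mathbf 1_{i=i'}(1+\mathbf 1_{j=j'}),$$
and take $N$ points that include $[k]\times[\ell]$. On this grid the features are $(e_{i0}+e_{ij})/\sqrt2$, where the $e_{ij}$ are orthonormal.

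The family consists of the uniform distributions $\nu_T$ on the sets $T=\bigcup_i\{i\}\times T_i$, where $T_i\subset[\ell]$ and $|T_i|=p$. The top $k$ eigenvalues of $\mathcal C_{\nu_T}$ equal $(p+1)/(2kp)$ and the next equals $1/(2kp)$. So the gap is $1/(2k)$, and $\lambda^{>k}(\mathcal C_{\nu_T})\ge1/4$.

The leading eigenvectors are $(pe_{i0}+\sum_{j\in T_i}e_{ij})/\sqrt{p^2+p}$ for $i\in[k]$. The principal projectors therefore satisfy
$$\|P_T-P_{T'}\|_F^2=2\sum_{i=1}^k\left[1-\Big(1-\frac{|T_i\setminus T'_i|}{p^2+p}\Big)^2\right]\ge\frac{|T\setminus T'|}{p^2}.$$
By (4.2), with $\tau$ in the middle of the gap, a subspace that is good for $\nu_T$ has $\|P_V-P_T\|_F^2\le8k\varepsilon$. If it is also good for $\nu_{T'}$, then $|T\setminus T'|\le32k\varepsilon p^2\le kp/2$.

A uniformly chosen $T'$ contains any $q$ given points with probability at most $(p/\ell)^q$. So it contains at least half of $T$ with probability at most $2^{kp}(p/\ell)^{kp/2}\le N^{-kp/4}$. ∎

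The second kernel is responsible for the exponent $3/2$.

**Lemma 4.4.** *There are a universal $c_0\in(0,1]$ and a universal integer $K_0\ge3$ such that, for all integers $d\ge K_0k$, $s\ge K_0d$ and $N\ge K_0s$, some kernel on $N$ points is $(\varepsilon,h)$-hard with*
$$\varepsilon=\frac{c_0k}{\sqrt{ds}},\qquad h=c_0\min\{kd,\ s\log(N/s)\}.$$

*Proof.* Let $g_1,\dots,g_N$ be independent and uniform on $\{\pm1\}^d$, and let $\psi(z)=g_z/\sqrt d$. These are features of the translation-invariant kernel $\frac1d\sum_{j=1}^d\cos\frac\pi2(x_j-y_j)$ at the points $(g_z,z)\in\mathbb R^{d+1}$. For $T\subset[N]$, put
$$W_T=\sum_{z\in T}(g_zg_z^\top-I),\qquad f(T)=\lambda^{\le k}(W_T).$$
If $|T|=s$ and $\nu_T$ is uniform on $T$, then $\mathcal C_{\nu_T}=I/d+W_T/(sd)$. The excess error of a $k$-dimensional $V$ is
$$\frac{f(T)-\operatorname{tr}(W_TP_V)}{sd}.\tag{4.12}$$

*Step 1: the mean of $f$.* If $q\ge\max\{|T|,d\}$, then (F4) gives $\mathbb E\|W_T\|^3\lesssim(dq)^{3/2}$. In particular $\mathbb Ef(T)\lesssim k\sqrt{dq}$.

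Now let $|T|=s$. By the Cauchy-Schwarz inequality,
$$d(d-1)s=\mathbb E\|W_T\|_F^2\le\big(\mathbb E\|W_T\|_1\big)^{1/2}\big(d\,\mathbb E\|W_T\|^3\big)^{1/2},$$
so $\mathbb E\|W_T\|_1\gtrsim d\sqrt{ds}$. Since $\operatorname{tr}W_T=0$, the concave sequence $j\mapsto\lambda^{\le j}(W_T)$ vanishes at $0$ and $d$ and has maximum $\|W_T\|_1/2$. As $k\le d/2$, this gives $f(T)\ge\frac k{2d}\|W_T\|_1$. Therefore $\mathbb Ef(T)\gtrsim k\sqrt{ds}$.

*Step 2: concentration at speed $kd$.* Let $q\ge\max\{|T|,d\}$, and let $G_T$ be the matrix with columns $(g_z)_{z\in T}$. The variable
$$F=\sqrt{f(T)+k|T|}=\max_{\dim V=k}\|P_VG_T\|_F$$
is a convex $1$-Lipschitz function of the signs. Let $\bar F=(\mathbb EF^2)^{1/2}$, so that $\bar F\lesssim\sqrt{kq}$. By (F3), $|\bar F-\operatorname{Med}F|\lesssim1$ and $\mathbb P(|F-\bar F|>t)\le Ke^{-ct^2}$.

When $|F-\bar F|\le t$, we have $|f(T)-\mathbb Ef(T)|=|F^2-\bar F^2|\le t(2\bar F+t)$. Take $t$ to be a small constant multiple of $\sqrt{kd}$. With Step 1, we obtain universal constants $c_1,K_1$ such that, for a fixed $T$, each of the following fails with probability at most $K_1e^{-c_1kd}$:
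$$f(T)\ge c_1k\sqrt{ds}\qquad\text{if }|T|=s,\tag{4.13}$$
$$f(T)\le K_1k\sqrt{dq}\qquad\text{if }q\ge\max\{|T|,d\}.\tag{4.14}$$

*Step 3: the family.* Fix an integer $r>\max\{1,(4K_1/c_1)^2\}$, and set
$$c_2=\min\Big\{\frac{c_1}{2r},\frac1{5r^3}\Big\},\qquad h_0=\min\{kd,\ s\log(N/s)\},\qquad M=\lfloor e^{c_2h_0}\rfloor.$$
We take $K_0$ large in terms of these constants. Note that $h_0\ge K_0$.

Two independent uniform $s$-subsets of $[N]$ share at least $s/r^3$ points with probability at most $2^s(s/N)^{s/r^3}\le(s/N)^{s/(2r^3)}<M^{-2}$. So there are $s$-subsets $T_1,\dots,T_M$ whose pairwise intersections have fewer than $s/r^3$ points. We fix them before drawing the signs.

For any $r$ of these sets, let $U_j$ be the set of points lying in at least $j$ of them. Then $|U_1|\le rs$, and $|U_j|\le s/r$ for $j\ge2$. We require the following events:

- (4.13) and (4.14) for each $T_a$, with $q=s$;
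- (4.14) for each $U_1$, with $q=rs$;
- (4.14) for each $U_j$ with $2\le j\le r$, with $q=s/r\ge d$.

There are at most $(r+2)M^r\le(r+2)e^{c_1kd/2}$ events. By a union bound, some choice of signs satisfies all of them. We fix such a choice.

*Step 4: no subspace is good for $r$ members.* Let $2\varepsilon\le\frac{c_1}2k/\sqrt{ds}$, and suppose that $V$ is good for $r$ of the distributions $\nu_{T_a}$. By (4.12) and (4.13), $\operatorname{tr}(W_{T_a}P_V)\ge\frac{c_1}2k\sqrt{ds}$ for each of them. The sum of these $r$ operators $W_{T_a}$ equals $\sum_{j=1}^rW_{U_j}$. Hence
$$\frac{c_1}2\,rk\sqrt{ds}\le\sum_{j=1}^rf(U_j)\le2K_1\sqrt r\,k\sqrt{ds},$$
which contradicts the choice of $r$.

So every $V$ is good for at most a fraction $r/M\le e^{-c_2h_0/2}$ of the family. Finally, $\lambda^{\le k}(\mathcal C_{\nu_{T_a}})\le k/d+K_1k/\sqrt{ds}\le3/4$, and $\mathcal C_{\nu_{T_a}}$ has trace $1$. ∎

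*Proof of Theorem 3.4.* For a parameter $b\in[1,k]$, set
$$s=\left\lfloor\frac{c_0^2}{K_0}\min\Big\{N,\ \frac k{\varepsilon^2},\ \frac{k^{3/2}}{\varepsilon\sqrt b}\Big\}\right\rfloor,\qquad d=\max\left\{K_0k,\ \Big\lfloor\frac{sb}{K_0k}\Big\rfloor\right\}.$$
The minimum is at least $k\min\{K_*,1/\varepsilon_0\}$. So $s\ge K_0^2k$ if $K_*$ and $1/\varepsilon_0$ are large enough. It follows that $d\ge K_0k$, $s\ge K_0d$ and $N\ge K_0s$. Moreover,
$$ds\le\max\{K_0ks,\ s^2b/k\}\le c_0^2k^2/\varepsilon^2,\qquad kd\gtrsim sb.$$
Lemma 4.4 therefore gives an $(\varepsilon,h')$-hard kernel with $h'\gtrsim s\min\{b,\log(N/s)\}$. There are three cases.

- If $N<(k/\varepsilon^2)^2$, take $b=1$. Then $h'\gtrsim s\asymp h$.
- If $N\ge(k/\varepsilon^2)^2$ and $\log N\le k$, take $b=\log N$. Then $s\le\sqrt N$, so $h'\gtrsim sb\asymp\Phi(k,\varepsilon,b)=h$.
- If $N\ge(k/\varepsilon^2)^2$ and $\log N>k$, then $h\le2k\log N/\varepsilon$, and we use Lemma 4.3 instead.

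In every case $h'\gtrsim h\ge\min\{K_*,1/\varepsilon_0\}$. Enlarging $K_*$ and $1/\varepsilon_0$ if necessary, we have $h'\ge3$. Then (4.11) gives $\operatorname{KL}(\pi\|\pi^0)\ge h'/4\gtrsim h$. ∎

**Remark.** The kernel of Lemma 4.4 can be made positive definite by using the features $(\sqrt{1-t}\,\psi(z),\sqrt t\,e_z)$. As $t\to0$, all errors converge uniformly to those for the features $(\psi(z),0)$. For the latter, projecting a subspace onto the first factor does not increase its error. So the lower bound on the divergence persists for small $t$, with slightly different constants.

### 4.6 Proof of Theorem 3.6

The definition of $\gamma$ gives $\gamma\ge(k/m)^{1/3}$ and $\Phi(k,\gamma,b)\ge m\gamma^2$, with equality in the latter when $\gamma<1$.

*Part 1.* If $\gamma\ge1/2$, take $\pi=\pi^0$, for which $\operatorname{Cert}(\pi)\lesssim1$. Otherwise let $\pi^0$ be uniform on an optimal $\gamma$-codebook, and let $\pi$ be the Dirac mass at its empirically best element. Then $L_{\hat\mu}(\pi)\le\hat R_k+\gamma$.

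Since $\log(N/\gamma)\lesssim b$, Theorem 3.2 gives $\operatorname{KL}(\pi\|\pi^0)\lesssim\Phi(k,\gamma,b)=m\gamma^2$. Also $\log(2\sqrt m/\delta)\lesssim b\le m\gamma^2$. Thus $\xi\lesssim\gamma^2$, and $\operatorname{Cert}(\pi)-\hat R_k\lesssim\gamma$.

*Part 2.* Let $\varepsilon=\varepsilon_0\gamma$. When $m/k$ is large enough, we have $k/\varepsilon^2\le m\le\sqrt N$ and $N\ge K_*k$. Take the kernel of Theorem 3.4, for which $h\ge m\gamma^2$, and the distribution $\mu$ that the theorem assigns to the prior.

Let $\zeta=\sqrt k\,\|\mathcal C_{\hat\mu}-\mathcal C_\mu\|_F$. Both operators have trace $1$, so $|L_{\hat\mu}(V)-L_\mu(V)|\le\zeta$ for all $V\in\mathcal S_k$. Since $\mathbb E\zeta^2\le k/m$, we have $\zeta\le2\sqrt{k/m}$ with probability at least $3/4$.

On this event, every $\pi$ satisfies $L_{\hat\mu}(\pi)\ge1/4-\zeta\ge1/8$. Therefore
$$\operatorname{Cert}(\pi)-\hat R_k\ge L_\mu(\pi)-\lambda^{>k}(\mathcal C_\mu)+\frac12\sqrt{\frac{\operatorname{KL}(\pi\|\pi^0)}m}-2\zeta\ge\min\{\varepsilon_0\gamma,\ c\gamma\}-4\sqrt{\frac km}.$$
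Finally $\sqrt{k/m}\le(k/m)^{1/6}\gamma$, so the last term is absorbed when $m/k$ is large enough. ∎
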